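\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lb}{\widetilde{L}_\beta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{A Short Proof of the Error Bound for Accelerated Gradient Descent
over Multiple Access Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the Accelerated Gradient-descent Multiple Access (AGMA) algorithm of Paul, Friedman and Cohen, in which $N$ devices train a model by sending analog gradients over a noisy fading channel. Their main theorem bounds the expected error for strongly convex objectives and is derived through a stochastic estimate sequence. We obtain the same bound, with the same constants, from two elementary identities in the iterates of the algorithm. The argument also yields their bound for convex objectives. The original statement needs a correction: it is asserted for an interval of stepsizes, and we show that it fails at every stepsize except the recommended one. At that stepsize we prove it exactly as stated. On the rest of the interval we prove the identical bound after restoring a missing term in the momentum step and adjusting the initial momentum parameter.
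\end{abstract}

\section{Introduction}

We study a network in which $N$ nodes help a parameter server (PS) to minimize
\begin{equation}\label{eq:F}
F(\theta)=\frac1N\sum_{n=1}^N f_n(\theta),\qquad \theta\in\R^d,
\end{equation}
where only node $n$ knows the loss $f_n$. If all nodes send their gradients at once over a multiple access channel (MAC), the channel performs the summation, and the bandwidth does not grow with $N$. The price is that each gradient is multiplied by a random gain and the sum is observed in noise.

Paul, Friedman and Cohen \cite{PFC} combined this scheme with Nesterov's momentum and called the result AGMA. Their main theorem \cite[Theorem~1]{PFC} asserts that the expected error decays at an accelerated linear rate, down to an explicit floor determined by the channel. Our purpose is to give a short, self-contained proof of this bound.

\subsection{Related Work}\label{ssec:related}

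Gradient descent without momentum in this channel model was analyzed by Sery and Cohen \cite{SC}. After rescaling, the received signal is an unbiased gradient estimate of bounded variance, so the closest work is on accelerated stochastic optimization \cite{GL}. Three kinds of proof are relevant.

The first uses Nesterov's estimate sequences \cite{Nes}. One builds quadratic models of $F$, derives recursions for their minimizers and minimum values, compares the models with $F$ in both directions, and finally eliminates the minimizers to recover the momentum step. This is the method of \cite{PFC}. Kulunchakov and Mairal \cite{KM} had applied it earlier to stochastic gradients with the same form of time-varying momentum.

The second uses a potential function and exact gradients \cite{BT,BG,DST,Van,LW}. The treatments of time-varying momentum under strong convexity in \cite{DST,Van,LW} work with a three-sequence form of the method, and reach the momentum form by a separate calculation. For example, in the recent framework of Li and Wang \cite{LW}, which allows more general parameters, the one-step inequality (Lemma~3.10) follows three preparatory lemmas (Lemmas~3.7--3.9), and the conversion is Lemma~3.5.

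The third uses a potential function and noisy gradients. Aybat et al.\ \cite[Theorem~2.3]{AFGO} verify a $3\times3$ matrix inequality. Gupta and Wojtowytsch \cite[Theorem~13]{GW} use a position--velocity potential, as in Siegel \cite{Sie}. These two theorems give a bound of the form considered here, but for constant momentum, which is a limiting case that the hypotheses of \cite{PFC} exclude.

Our potential is the classical one. We write it in a time-varying version of the coordinates of \cite{Sie,GW}, which are the closest antecedents of our proof. What we contribute is the short verification described below. The extra momentum term that we use is of the type found in \cite{KF,GSW}. Our counterexamples rest on the familiar characteristic-root analysis of momentum methods on quadratics; see, e.g., \cite{AR}.

\subsection{Main Results}

Let $\beta$ be the stepsize, $\mu_h$ the mean channel gain, and $L$ the Lipschitz constant of $\nabla F$.

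First, we prove the bound of \cite[Theorem~1]{PFC} from two identities, \eqref{eq:id1} and \eqref{eq:id2} below. One restates the momentum step, and the other factors a difference of two squared norms. Together with smoothness and convexity they give the one-step contraction directly. The proof needs no model functions, no equivalent form of the algorithm, no matrix inequality, and no special treatment of the first iteration. The same computation covers time-varying and constant momentum, noise, every stepsize in $(0,2/(\mu_hL))$, and the convex case \cite[Theorem~2]{PFC}.

Second, we determine the stepsizes for which the main theorem of \cite{PFC} is true as printed. It is stated for all $0<\beta<2/(\mu_hL)$, but it holds if and only if $\beta=1/(\mu_hL)$, the value recommended there. At this value, our Theorem~\ref{th:strong} contains the printed statement with no change to the algorithm or the constants. At every other value, Theorem~\ref{th:false} gives a counterexample, and Theorem~\ref{th:strong} gives the printed bound for a corrected algorithm with the same communication cost.

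\section{Preliminaries}

We assume that $F$ is differentiable on $\R^d$, has a minimizer $\theta^*$, has an $L$-Lipschitz gradient, and is $\mu$-strongly convex with $0\le\mu<L$. The value $\mu=0$ stands for ordinary convexity. Integrating $\nabla F$ along a segment gives
\begin{equation}\label{eq:basic}
\frac{\mu}{2}\|x-z\|^2\le F(x)-F(z)-\ip{\nabla F(z)}{x-z}\le\frac L2\|x-z\|^2
\qquad (x,z\in\R^d).
\end{equation}
This is the only fact from optimization that we use.

\section{Network Model and Problem Statement}\label{sec:model}

The model is that of \cite{PFC}. In slot $k$ the nodes transmit their gradients at a common point $z_k$, with power coefficient $E_N$. After phase correction, matched filtering and averaging, the PS holds
\begin{equation}\label{eq:v}
v_k=\frac1N\sum_{n=1}^N h_{n,k}\nabla f_n(z_k)+w_k,\qquad
w_k\sim\mathcal N\Big(0,\frac{\sigma_w^2}{E_NN^2}I_d\Big).
\end{equation}
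The gains $h_{n,k}$ have mean $\mu_h>0$ and variance $\sigma_h^2$. All gains and noise vectors are independent. The transmitted gradients satisfy $\E\|\nabla f_n(z_k)\|^2\le G$ for all $n$ and $k$. We wish to bound $\E[F(\theta_k)]-F(\theta^*)$, where $\theta_k$ is the estimate of the PS after $k$ slots.

\section{The AGMA Algorithm and Its Correction}\label{sec:alg}

Fix $0<\beta<2/(\mu_hL)$ and put
\begin{equation}\label{eq:const}
s=\beta\mu_h,\qquad \Lb=\frac1{s(2-sL)},\qquad q=\frac{\mu}{\Lb},\qquad
\delta_N=\frac{\beta}{\mu_h}\Big(\frac{\sigma_h^2G}{N}+\frac{d\sigma_w^2}{E_NN^2}\Big).
\end{equation}
Since $sL(2-sL)\le1$, we have $\Lb\ge L$ and $0\le q<1$. Choose $\gamma_0>0$ with $\gamma_0\ge\mu$, set $\alpha_{-1}=(\gamma_0/\Lb)^{1/2}$, and define $\alpha_k\in(0,1)$ for $k\ge0$ by
\begin{equation}\label{eq:alpha}
\alpha_k^2-(1-\alpha_k)\alpha_{k-1}^2=q\alpha_k .
\end{equation}
There is exactly one such root, because the left side minus the right side is a quadratic in $\alpha_k$ that is negative at $0$ and positive at $1$. Starting from $z_0=\theta_0\in\R^d$, iterate
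\begin{align}
\theta_{k+1}&=z_k-\beta v_k,\label{eq:theta}\\
z_{k+1}&=\theta_{k+1}+\eta_k(\theta_{k+1}-\theta_k)+\zeta_k(\theta_{k+1}-z_k),\label{eq:z}
\end{align}
where
\begin{equation}\label{eq:eta}
\eta_k=\frac{\alpha_k(1-\alpha_k)}{\alpha_k^2+\alpha_{k+1}},\qquad
\zeta_k=\frac{\alpha_k(1-sL)}{\alpha_k^2+\alpha_{k+1}}.
\end{equation}
The PS broadcasts only $\theta_{k+1}$, from which each node computes $z_{k+1}$.

We call the algorithm of \cite{PFC} the \emph{original AGMA}. It differs from the above in two respects. It has no $\zeta_k$ term. It also takes $\alpha_0\in(\sqrt{\mu/L},1)$ as the free parameter, uses \eqref{eq:alpha} for $k\ge1$, and states its bound with
\begin{equation}\label{eq:gamma}
\gamma_0=\frac{\alpha_0(\alpha_0L-\mu)}{1-\alpha_0}\in(\mu,\infty),
\end{equation}
whereas \eqref{eq:alpha} at $k=0$ is this relation with $\Lb$ in place of $L$. \emph{If $\beta=1/(\mu_hL)$, then $\zeta_k=0$ and $\Lb=L$, so both differences disappear.}

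\section{Performance Analysis}

\subsection{Strongly Convex Objective with Lipschitz Gradient}

\begin{theorem}\label{th:strong}
In the model of Section~\ref{sec:model}, let $0<\mu<L$, $0<\beta<2/(\mu_hL)$ and $\gamma_0\ge\mu$. For every $k\ge0$, the iterates \eqref{eq:theta}--\eqref{eq:z} satisfy
\begin{equation}\label{eq:main}
\begin{split}
\E[F(\theta_k)]-F(\theta^*)\le{}&
\bigg(1-\sqrt{\frac{\mu}{\Lb}}\bigg)^{k}
\Big(F(\theta_0)-F(\theta^*)+\frac{\gamma_0}{2}\|\theta_0-\theta^*\|^2\Big)\\
&+\sqrt{\frac{\Lb}{\mu}}\,\frac{\beta}{\mu_h}
\Big(\frac{\sigma_h^2G}{N}+\frac{d\sigma_w^2}{E_NN^2}\Big).
\end{split}
\end{equation}
In particular, the original AGMA with $\beta=1/(\mu_hL)$ satisfies \eqref{eq:main} for every $\alpha_0\in(\sqrt{\mu/L},1)$, with $\gamma_0$ as in \eqref{eq:gamma}.
\end{theorem}

See Appendix~\ref{app:strong} for the proof. We add two comments.

\subsubsection{Effect of the channel}
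Fading and noise enter the proof only through the mean and variance of $v_k$, and cost at most $\delta_N$ per iteration. Since \eqref{eq:main} is the bound of \cite{PFC}, the power scaling law found there carries over: with the other parameters fixed, the floor vanishes as $N\to\infty$ if $E_NN^2\to\infty$.

\subsubsection{Small stepsizes without the extra term}
If $s<1/L$, then $1/s$ is also a Lipschitz constant of $\nabla F$. Using it in place of $L$ gives $\Lb=1/s$ and $\zeta_k=0$. Thus the original momentum step can be kept for small stepsizes, provided that $\Lb$ is replaced by $1/s$ both in the parameters and in the bound.

\subsection{Convex Objective with Lipschitz Gradient}

\begin{theorem}\label{th:convex}
In the model of Section~\ref{sec:model}, let $\mu=0$, $0<\beta<2/(\mu_hL)$ and $\gamma_0>0$. For every $k\ge0$, the iterates \eqref{eq:theta}--\eqref{eq:z} satisfy
\begin{equation}\label{eq:convex}
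\E[F(\theta_k)]-F(\theta^*)\le
\frac{4\Lb}{\big(2\Lb^{1/2}+k\sqrt{\gamma_0}\big)^2}
\Big(F(\theta_0)-F(\theta^*)+\frac{\gamma_0}{2}\|\theta_0-\theta^*\|^2\Big)+k\delta_N .
\end{equation}
\end{theorem}

See Appendix~\ref{app:convex} for the proof. For $k\le\lfloor N^{1-\epsilon}\rfloor$ we have
\[
k\delta_N\le\frac{\beta}{\mu_h}\Big(\frac{\sigma_h^2G}{N^{\epsilon}}+\frac{d\sigma_w^2}{E_NN^{1+\epsilon}}\Big),
\]
which gives the bound of \cite[Theorem~2]{PFC}. Again, at $\beta=1/(\mu_hL)$ the algorithm is the original AGMA.

\subsection{The Original AGMA at Other Stepsizes}

The next result shows that a correction to the main theorem cannot be avoided. It is not used in the proofs of Theorems~\ref{th:strong} and~\ref{th:convex}.

\begin{theorem}\label{th:false}
Fix $L,\mu_h>0$ and $0<\beta<2/(\mu_hL)$ with $\beta\ne1/(\mu_hL)$. There is a $\mu\in(0,L)$ with the following property. Let $\sigma_h=\sigma_w=0$, $\theta_0=(1,0)$, and
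\begin{equation}\label{eq:quad}
f_n(x,x')=F(x,x')=\tfrac12\big(\mu x^2+L(x')^2\big)\quad\text{for all }n.
\end{equation}
For every $\alpha_0\in(\sqrt{\mu/L},1)$, the iterates of the original AGMA are bounded, so that a finite $G$ exists, and
\[
\frac{F(\theta_k)-F(\theta^*)}{(1-\sqrt q)^k}\longrightarrow\infty .
\]
Hence they violate \eqref{eq:main}, whatever value is given to $\gamma_0$.
\end{theorem}

See Appendix~\ref{app:false} for the proof. The discrepancy arises in Step~5 of the proof in \cite{PFC}. The minimizers $p_k$ of the model functions constructed there satisfy
\[
\alpha_kp_{k+1}=z_k-\frac{v_k}{\mu_h\Lb}-(1-\alpha_k)\theta_k ,
\]
and Step~5 replaces the first two terms on the right by $\theta_{k+1}$. This requires $1/\Lb=s$, that is, $sL=1$. Eliminating $p_k$ without that replacement gives \eqref{eq:z}. So the corrected algorithm is the one that Steps~1--4 of that proof construct.

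\section{A Numerical Example}

One instance of the failure can be checked by hand. Take \eqref{eq:quad} with $\sigma_h=\sigma_w=0$ and
\[
L=\mu_h=1,\quad \beta=\tfrac32,\quad \mu=\tfrac{64}{75},\quad \alpha_0=\tfrac{24}{25},\quad \theta_0=(0,1).
\]
Then $\sqrt q=4/5$, formula \eqref{eq:gamma} gives $\gamma_0=64/25$, and the right side of \eqref{eq:main} equals $1.78\cdot5^{-k}$. In the original AGMA, each gradient step multiplies the second coordinate by $-1/2$. Its sign therefore alternates, and the momentum step can only increase its magnitude. Hence $F(\theta_k)\ge\frac12\,4^{-k}$, which exceeds the bound for all $k\ge6$.

\section{Conclusion}

Both error bounds for AGMA follow from a one-step inequality that can be verified directly on the iterates. The strongly convex bound holds for the original algorithm precisely at the stepsize $1/(\mu_hL)$. With one more term in the momentum step and a consistent initialization, both bounds hold throughout $(0,2/(\mu_hL))$.

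\section{Appendix}

\subsection{Lemmas and Remarks}

\begin{lemma}\label{lem:noise}
Let $e_k=v_k/\mu_h-\nabla F(z_k)$. Then $e_k$ has mean zero given the slots before $k$, and $s\,\E\|e_k\|^2\le\delta_N$.
\end{lemma}

\noindent\emph{Proof.} By \eqref{eq:v}, $\mu_he_k=\frac1N\sum_n(h_{n,k}-\mu_h)\nabla f_n(z_k)+w_k$. Given the earlier slots, these $N+1$ terms are independent and centered. Their second moments therefore add, and $\mu_h^2\,\E\|e_k\|^2\le\sigma_h^2G/N+d\sigma_w^2/(E_NN^2)$. \done

\smallskip
Each $v_k$ is square integrable, hence so are the iterates, and all expectations below are finite. Also, \eqref{eq:alpha} can be written as
\begin{equation}\label{eq:mono}
\alpha_k^2-q=(1-\alpha_k)(\alpha_{k-1}^2-q).
\end{equation}
Since $\alpha_{-1}^2\ge q$, it follows that $\alpha_k\ge\sqrt q$ for all $k$.

\subsection{Proof of Theorem~\ref{th:strong}}\label{app:strong}

Translate so that $\theta^*=0$ and $F(\theta^*)=0$, and define
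\[
u_k=\alpha_{k-1}z_k+\frac{\alpha_k}{\alpha_{k-1}}(z_k-\theta_k),\qquad
V_k=F(\theta_k)+\frac{\Lb}{2}\|u_k\|^2 .
\]
Then $F(\theta_k)\le V_k$ and $V_0=F(\theta_0)+\frac{\gamma_0}{2}\|\theta_0\|^2$. Fix $k\ge0$ and abbreviate
\[
a=\alpha_k,\quad b=\alpha_{k-1},\quad z=z_k,\quad m=z_k-\theta_k,\quad g=v_k/\mu_h,\quad y=az+(1-a)m .
\]

\smallskip\noindent\emph{Step 1: Two identities:}
Since $\theta_{k+1}=z-sg$, the momentum step \eqref{eq:z}--\eqref{eq:eta} says that
\begin{equation}\label{eq:id1}
\begin{split}
u_{k+1}&=a\theta_{k+1}+\frac{a^2+\alpha_{k+1}}{a}(z_{k+1}-\theta_{k+1})\\
&=a\theta_{k+1}+(1-a)(\theta_{k+1}-\theta_k)-(1-sL)sg\;=\;y-g/\Lb .
\end{split}
\end{equation}
Since $u_k=bz+(a/b)m$, the squares $\|y\|^2$ and $(1-a)\|u_k\|^2$ have the same cross term $2a(1-a)\ip zm$. Their difference factors, and by \eqref{eq:alpha} the first factor is $qa\ge0$:
\begin{equation}\label{eq:id2}
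\|y\|^2-(1-a)\|u_k\|^2=\big(a^2-(1-a)b^2\big)\Big(\|z\|^2-\frac{1-a}{b^2}\|m\|^2\Big)\le qa\|z\|^2 .
\end{equation}

\smallskip\noindent\emph{Step 2: One iteration:}
Bound $F(z-sg)$ from above by \eqref{eq:basic} and expand the square of \eqref{eq:id1}. As $Ls^2+1/\Lb=2s$, this gives
\[
V_{k+1}\le F(z)-\ip gy+\frac{\Lb}{2}\|y\|^2+s\ip{g-\nabla F(z)}{g}.
\]
The vectors $z$ and $y$ are determined by the slots before $k$. Hence
\begin{align}
\E[V_{k+1}]
&\le\E\Big[F(z)-\ip{\nabla F(z)}{y}+\frac{\Lb}{2}\|y\|^2\Big]+\delta_N\notag\\
&\le\E\Big[(1-a)F(\theta_k)-\frac{a\mu}{2}\|z\|^2+\frac{\Lb}{2}\|y\|^2\Big]+\delta_N\notag\\
&\le(1-\alpha_k)\,\E[V_k]+\delta_N .\label{eq:step}
\end{align}
The first line uses Lemma~\ref{lem:noise}. The second is the lower bound in \eqref{eq:basic} at $x=0$ and $x=\theta_k$, with weights $a$ and $1-a$ (at $\theta_k$ only convexity is used). The third is \eqref{eq:id2}, since $q\Lb=\mu$.

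\smallskip\noindent\emph{Step 3: Iterating:}
Because $\alpha_k\ge\sqrt q$ and $V_k\ge0$, inequality \eqref{eq:step} gives
\[
\E[F(\theta_k)]\le\E[V_k]\le(1-\sqrt q)^kV_0+\delta_N\sum_{j\ge0}(1-\sqrt q)^j
=(1-\sqrt q)^kV_0+\frac{\delta_N}{\sqrt q},
\]
which is \eqref{eq:main}. \done

\subsection{Proof of Theorem~\ref{th:convex}}\label{app:convex}

Steps 1 and 2 hold also for $\mu=0$. Now \eqref{eq:alpha} reads $1-\alpha_k=\alpha_k^2/\alpha_{k-1}^2$, so \eqref{eq:step} gives
\[
\E[V_k]\le(\alpha_{k-1}/\alpha_{-1})^2\,V_0+k\delta_N .
\]
Moreover, $\alpha_{k-1}^{-2}=\alpha_k^{-2}-\alpha_k^{-1}\le(\alpha_k^{-1}-\frac12)^2$, so $1/\alpha_k$ grows by at least $\frac12$ at each step. Thus $\alpha_{k-1}/\alpha_{-1}\le2/(2+k\alpha_{-1})$. Substituting $\alpha_{-1}^2=\gamma_0/\Lb$ gives \eqref{eq:convex}. \done

\subsection{Proof of Theorem~\ref{th:false}}\label{app:false}

\noindent\emph{Step 1: A scalar recursion:}
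For the moment let $\mu\in(0,L)$ be arbitrary, and put
\[
c=1-s\mu,\qquad \rho=\sqrt{1-\sqrt q},\qquad \bar\eta=\frac{1-\sqrt q}{1+\sqrt q}.
\]
The original AGMA gives $\theta_k=(x_k,0)$, where $x_0=1$, $x_1=c$ and
\begin{equation}\label{eq:rec}
x_{k+1}=c\big((1+\eta_{k-1})x_k-\eta_{k-1}x_{k-1}\big),\qquad k\ge1 .
\end{equation}
It suffices to choose $\mu$ so that $x_k$ is bounded and $|x_k|/\rho^k\to\infty$.

Since $\alpha_0>\sqrt{\mu/L}\ge\sqrt q>0$, identity \eqref{eq:mono} shows that $\alpha_k$ decreases to $\sqrt q$. Hence $\eta_k\to\bar\eta$. By \eqref{eq:alpha} we have $(\alpha_k^2+\alpha_{k+1})(\alpha_{k+1}-q)=(1-q)\alpha_k^2$, and so
\[
0<\eta_k=\frac{(1-\alpha_k)(\alpha_{k+1}-q)}{(1-q)\alpha_k}
\le\frac{1+q-\alpha_k-q/\alpha_k}{1-q}\le\frac{(1-\sqrt q)^2}{1-q}=\bar\eta .
\]
The numbers $c,q,\rho,\bar\eta$ do not depend on $\alpha_0$ and are continuous functions of $\mu\in(0,L]$. Because $sL\ne1$, at $\mu=L$ we have
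\begin{equation}\label{eq:end}
q=1-c^2\in(0,1),\qquad |c|=\rho\sqrt{1+\sqrt q}>\rho>0 .
\end{equation}

\smallskip\noindent\emph{Step 2: The case $sL<1$:}
Here $0<c<1$. Let $\psi(r)=c\big(1-\bar\eta(1/r-1)\big)$. At $\mu=L$, \eqref{eq:end} and the strict concavity of the square root give
\[
\psi(\rho)=\rho\,\frac{2-\sqrt{1-\sqrt q}}{\sqrt{1+\sqrt q}}>\rho .
\]
By continuity, we can fix $\mu<L$ and then $r$ such that $\rho<r<c$ and $\psi(r)\ge r$. We claim that every ratio $r_k=x_k/x_{k-1}$ lies in $[r,c]$. Indeed, $r_1=c$, and if $r_k\in[r,c]$, then \eqref{eq:rec} gives
\[
r_{k+1}=c\big(1-\eta_{k-1}(1/r_k-1)\big)\in[\psi(r),c]\subseteq[r,c].
\]
Thus $r^k\le x_k\le1$, as required.

\smallskip\noindent\emph{Step 3: The case $sL>1$:}
For $\mu\in[1/s,L]$ we have $c\le0$. Let $R$ be the largest root of
\[
R^2=|c|\big((1+\bar\eta)R+\bar\eta\big).
\]
It is continuous in $\mu$ and satisfies $R\ge|c|$. The difference $R-\rho$ is negative at $\mu=1/s$, where $R=0$, and positive at $\mu=L$, by \eqref{eq:end}. Also, $\rho$ is bounded away from $1$ on $[1/s,L]$. Fix $\mu\in(1/s,L)$ at which $R-\rho$ is positive and so small that $\rho<R<1$.

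By \eqref{eq:rec}, the numbers $\xi_k=(-1)^kx_k$ satisfy $\xi_0=1$, $\xi_1=|c|$ and
\[
\xi_{k+1}=|c|\big((1+\eta_{k-1})\xi_k+\eta_{k-1}\xi_{k-1}\big).
\]
Since $0<\eta_k\le\bar\eta$, induction gives $0<\xi_k\le R^k\le1$. Now fix $r\in(\rho,R)$. Since $\eta_k\to\bar\eta$, there is a $K\ge1$ such that $r^2\le|c|\big((1+\eta_{k-1})r+\eta_{k-1}\big)$ for all $k\ge K$. Choose $C>0$ with $\xi_k\ge Cr^k$ for $k=K-1$ and $k=K$. By induction the same inequality holds for all larger $k$, so $|x_k|/\rho^k\to\infty$. \done

\end{document}
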